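# Minimax posterior contraction for dynamic spatial quantile models with interactive effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the posterior concentrates in the dynamic spatial panel quantile model of Ando, Bai, Li and Song (2025), whose consistency theorem gives no rate and requires $N/T\to0$. For their unrestricted Gaussian prior and uniformly integrable errors, we prove consistency for the quantiles whenever $\log N/T\to0$, without any identification condition. When the prior is restricted to a compact set and the parameters are identified, the posterior contracts at the minimax rate $\min(N,T)^{-1/2}$, with no logarithmic factor. This holds for every ratio $N/T$ and allows weak and redundant factors. The posterior finds the true number of factors in roughly balanced panels. In contrast, once $T$ exceeds a multiple of $N\log N$, it selects the largest number allowed, even with Gaussian errors. A smaller prior inclusion probability removes this failure.

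## 1 Introduction

Panel quantile models describe how covariates, neighbours and common shocks move different parts of an outcome distribution. Ando, Bai, Li and Song (2025), henceforth ABLS, let the conditional quantiles follow a spatial and temporal recursion with unit-specific coefficients and latent factors. They estimate the model with an asymmetric Laplace working likelihood. Their main result, Theorem 3, is Hellinger consistency of the posterior as $N,T\to\infty$ with $N/T\to0$. In this paper, we replace consistency by the optimal rate and remove the restriction on $N/T$.

Frequentist theory for this model and its special cases is given by Ando and Bai (2020), Chen, Dolado and Gonzalo (2021), Ando, Li and Lu (2023) and ABLS. Posteriors built from the quantile loss are studied by Sriram, Ramamoorthi and Ghosh (2013) and Syring and Martin (2023). For factorisation priors on low-rank matrices, Alquier (2013) and Han (2021) obtain rates that are optimal up to logarithms. Gao and Zhou (2015) obtain the optimal rate in Gaussian sparse principal component analysis, and Ohn, Lin and Kim (2023) treat the number of factors in Gaussian sparse factor models. These results do not provide the optimal posterior rate for a quantile recursion with a misspecified likelihood.

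**Theoretical challenges:** First, a Gaussian prior gives mass to explosive recursions, for which the usual covering bounds fail. We count sign patterns of polynomials instead, as Goldberg and Jerrum (1995) do in learning theory, and we restart the count every $N$ periods. Second, an absolute lower bound on prior mass costs a logarithm. Ghosal, Ghosh and van der Vaart (2000) avoid such losses by comparing the masses of concentric balls. To apply their idea, we compute the local mass of the factor prior from both sides, uniformly over factor strengths. Third, misspecification can make a redundant factor raise the marginal likelihood, and this gain must be weighed against its prior cost.

We make three contributions. Theorem 1 gives consistency and a near-optimal rate for the unrestricted prior. Theorems 2 and 3 give the exact minimax rate for the restricted prior, including the randomised posterior targeted by the ABLS sampler. Theorem 4 shows when the posterior recovers the number of factors.

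Sections 2 and 3 describe the model and the posterior, Section 4 states the results, and Section 5 concludes. The proofs follow as supplementary material. References to ABLS are to the 2025 text, unless we name the December 2026 revision, which describes its result as loss-based consistency.

**Notations:** Put
$$n=NT,\qquad m=\min(N,T),\qquad d=\max(N,T),\qquad \delta_{NT}=m^{-1/2},$$
so that $n\delta_{NT}^2=d$. The Frobenius, spectral, nuclear and maximum row sum norms are $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The largest absolute entry is $|\cdot|_{\max}$, and the sum of absolute entries is $|\cdot|_1$. Positive constants $c,C$ may change between lines and do not depend on $N,T$. All bounds are for sufficiently large $m$, and limits are taken as $m\to\infty$.

## 2 Dynamic spatial quantile models with interactive effects

Fix $\tau\in(0,1)$. The vector $Q_t$ of $\tau$-th quantiles of $y_{1t},\dots,y_{Nt}$ satisfies
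$$
Q_t=\boldsymbol\rho WQ_t+(\boldsymbol\gamma+\boldsymbol\delta W)Q_{t-1}+\mu_t,\qquad \mu_{it}=x_{it}'b_i+\lambda_i'f_t,\qquad Q_0=0. \tag{1}
$$
Here $\boldsymbol\rho,\boldsymbol\gamma,\boldsymbol\delta$ are diagonal with entries $a_i=(\rho_i,\gamma_i,\delta_i)'$, and $x_{it}\in\mathbb R^{p+1}$ contains a constant. Write $\phi_i=(a_i',b_i')'$ and $\vartheta=(\phi,\Lambda,F)$.

Define an operator on $N\times T$ matrices by
$$(\mathcal L_aQ)_t=(I-\boldsymbol\rho W)Q_t-(\boldsymbol\gamma+\boldsymbol\delta W)Q_{t-1}.$$
The solution of (1) is $Q(\vartheta)=\mathcal L_a^{-1}\mu$, that is,
$$
Q_t=\sum_{h=0}^{t-1}P_h(a)\mu_{t-h},\qquad P_h(a)=\{(I-\boldsymbol\rho W)^{-1}(\boldsymbol\gamma+\boldsymbol\delta W)\}^h(I-\boldsymbol\rho W)^{-1}.
$$
We treat the regressors and the true value $\vartheta_0$ as fixed, and set
$$Q^0=Q(\vartheta_0),\qquad \varepsilon_{it}=y_{it}-Q^0_{it},\qquad \Delta=\Delta(\vartheta)=Q(\vartheta)-Q^0.$$

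Subtracting the recursions for $\vartheta$ and $\bar\vartheta$ gives
$$
\mathcal L_a\{Q(\vartheta)-\bar Q\}=\big[\bar z_{it}'(\phi_i-\bar\phi_i)\big]_{it}+\Lambda F'-\bar\Lambda\bar F', \tag{2}
$$
where $\bar Q=Q(\bar\vartheta)$ and $\bar z_{it}=((W\bar Q)_{it},\bar Q_{i,t-1},(W\bar Q)_{i,t-1},x_{it}')'$.

A factor can imitate any regressor that is common to all units. Let $X_c$ be the $T\times p_c$ matrix of such regressors, including the constant. We take it to have full column rank and put $M_c=I-X_c(X_c'X_c)^{-1}X_c'$. Let $\phi_i^\circ$ be $\phi_i$ with $(X_c'X_c)^{-1}X_c'F\lambda_i$ added to the coefficients of $X_c$. Replacing $(\phi,\Lambda F')$ by $(\phi^\circ,\Lambda F'M_c)$ leaves $Q$ unchanged, and this is the normalisation of the ABLS revision. Parameters are compared through
$$
\operatorname{dist}^2(\vartheta,\bar\vartheta)=\frac1N\sum_{i=1}^N\|\phi_i^\circ-\bar\phi_i^\circ\|^2+\frac1n\|(\Lambda F'-\bar\Lambda\bar F')M_c\|^2 .
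$$

## 3 Bayesian estimation

Let $q_\tau(u)=u(\tau-1\{u\le0\})$. For a prior $\Pi$ and a scale $\sigma>0$, the posterior is
$$
\Pi(d\vartheta\mid Y)\propto\exp\Big\{-\frac1\sigma\sum_{i,t}q_\tau(y_{it}-Q_{it}(\vartheta))\Big\}\,\Pi(d\vartheta). \tag{3}
$$
The 2025 text of ABLS displays the average loss in the exponent. Their sampler and their revision use the sum, as we do.

Their sampler also adds independent $N(0,\sigma_q^2)$ variables to $\mu_{it}$. The resulting *randomised posterior* replaces $Q(\vartheta)$ in (3) by $Q(\vartheta)+\sigma_q\mathcal L_a^{-1}\mathsf e$ and integrates over a standard normal matrix $\mathsf e$. We take $\sigma_q=0$ unless stated otherwise.

All results hold uniformly over $\sigma$ in an arbitrary fixed compact interval $\Sigma\subset(0,\infty)$. Proposition 2 covers a Gamma prior on $\sigma$.

### 3.1 Prior setting

The *unrestricted prior* is that of ABLS, with fixed hyperparameters and a fixed maximum number $K$ of factors. It has the following independent components.

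1. The $\phi_i$ are i.i.d. nondegenerate normal vectors.
2. Each column of $F$ is a Gaussian AR(1) process with unit innovation variance, a centred normal initial value, and a coefficient drawn uniformly from $(-1,1)$.
3. The loadings are i.i.d. centred normal, except that $\lambda_{il}=0$ for $i<l$ and $\lambda_{ll}$ is conditioned to be positive.

Fix $R>0$ and a compact box $\Phi\subset\mathbb R^{p+4}$ with nonempty interior. Let
$$\Theta=\{\vartheta:\ \phi_i\in\Phi\text{ for all }i,\ |\Lambda|_{\max}\le R,\ |F|_{\max}\le R\}.$$
The *restricted prior* conditions each component on these bounds.

### 3.2 Number of factors

Each of the $K$ columns is active independently with probability $\pi$, and inactive columns are set to zero. Let $S$ be the active set, $\Pi_S$ the prior given $S$, and $\kappa=\log(1/\pi)$. We consider $\pi=1$, which fits exactly $K$ factors, and $\pi\le1-c$. In the second case $\pi$ may depend on $N,T$.

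## 4 Asymptotic results

### 4.1 Assumptions

**Assumption A: Common factors and loadings.**

(A1) $\Lambda_0F_0'=U\operatorname{diag}(s_1,\dots,s_r)V'$, where $0\le r\le K$ and $1\ge s_1\ge\dots\ge s_r>0$. The rows of $U$ and $V$ have Euclidean norm at most $R$.

(A2) The eigenvalues of $U'U/N$ and $V'M_cV/T$ are at least $c$.

**Assumption B: Coefficients.** $\phi_{i,0}\in\Phi$ for all $i$.

**Assumption C: Idiosyncratic error terms.**

(C1) The $\varepsilon_{it}$ are independent, and their distribution functions satisfy $G_{it}(0)=\tau$. On a fixed interval $[-u_0,u_0]$ they have densities $g_{it}\ge c$.

(C2) On that interval, $g_{it}\le C$.

**Assumption D: Weight matrix.** $w_{ii}=0$ and $\|W\|_\infty+\|W\|_2\le C$.

**Assumption E: Explanatory variables.** $\|x_{it}\|\le C$.

**Assumption F: Stability.**

(F1) $\sum_{h\ge0}\|P_h(a_0)\|_\infty\le C$.

(F2) Throughout $\Theta$, $I-\boldsymbol\rho W$ is invertible and $\sum_{h\ge0}(\|P_h(a)\|_\infty+\|P_h(a)\|_2)\le C$.

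**Assumption G: Identification.** For all $\vartheta\in\Theta$,
$$\operatorname{dist}^2(\vartheta,\vartheta_0)\le C\big(n^{-1}\|\Delta\|^2+\delta_{NT}^2\big).$$

**Remark 1.** The strengths $s_l$ may tend to zero, while the strong factors of ABLS correspond to $s_l=1$. Assumption F follows from Assumptions D and F of the ABLS revision. It is stronger than the spectral radius condition of the 2025 text. We need no counterpart of their Assumption H, because the prior mass is computed below.

The term $\delta_{NT}^2$ in Assumption G matters when $K>r$. A change in the slopes of a single unit adds a rank-one matrix to (2), which a spare factor can cancel. Exact identification is then impossible. The weaker Assumption G has simple sufficient conditions.

To state them, let $\tilde x_{it}$ contain the regressors outside $X_c$, with true coefficients $\tilde b_{i,0}$. Put
$$\tilde Q=\mathcal L_{a_0}^{-1}[\tilde x_{it}'\tilde b_{i,0}]_{it},\qquad \tilde z_{it}=((W\tilde Q)_{it},\tilde Q_{i,t-1},(W\tilde Q)_{i,t-1},\tilde x_{it}')'.$$

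**Proposition 1.** *Assume A1, B, D, E and F. Suppose that each coordinate of $\tilde x_{it}$ forms an $N\times T$ matrix of spectral norm at most $C\sqrt d$. Suppose also that the eigenvalues of $X_c'X_c/T$ and of every $T^{-1}\sum_t\tilde z_{it}\tilde z_{it}'$ are at least $c$. Then Assumption G holds.*

### 4.2 Posterior contraction

Define $\varrho(u)=\min(u^2,|u|)$ and $\mathsf H^2(\vartheta)=n^{-1}\sum_{i,t}\varrho(\Delta_{it})$.

**Theorem 1.** *Assume A1, B, C1, D, E and F1, and let $\pi\in(0,1]$ be fixed. The following limits hold in probability.*

*(i) Use the unrestricted prior. If the errors are uniformly integrable and $\log N/T\to0$, then $\Pi(\mathsf H>\eta\mid Y)\to0$ for every $\eta>0$.*

*(ii) Use the unrestricted prior. If $Ee^{c|\varepsilon_{it}|}\le C$ for all $i,t$, then $\Pi(\mathsf H^2>C\delta_{NT}^2\log N\mid Y)\to0$.*

*(iii) Use the restricted prior and assume F2. Then $\Pi(\mathsf H^2>C\delta_{NT}^2\log m\mid Y)\to0$, with no moment condition and no condition linking $N$ and $T$.*

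**Remark 2.** Two asymmetric Laplace densities with scale $\sigma$ and locations $u$ apart have squared Hellinger distance at most $C\min(u^2/\sigma^2,1)$. Hence $C\mathsf H^2$ bounds the average squared Hellinger distance over the cells. The joint pseudo-densities in ABLS are products of such densities with scale $n$. Since $\min(u^2/n^2,1)\le\varrho(u)/n$, their squared Hellinger distance is also at most $C\mathsf H^2$. Theorem 1 therefore gives Hellinger consistency without $N/T\to0$, strong factors or identification.

The next theorem is our main result. When the number of factors is selected, it uses the condition
$$
r=0\qquad\text{or}\qquad ns_r^2\ge C_0\,(d+m\log m+\kappa), \tag{4}
$$
for a sufficiently large constant $C_0$. Strong factors satisfy (4) whenever $\kappa=o(n)$.

**Theorem 2.** *Assume A–G, use the restricted prior, and let $0\le\sigma_q\le\delta_{NT}$. Suppose either that $\pi=1$, or that $\pi\le1-c$ and (4) holds. There is a constant $J_0$ such that, with probability at least $1-Ce^{-d}$,*
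$$
\Pi\Big(\frac{\|Q(\vartheta)-Q^0\|^2}{NT}+\operatorname{dist}^2(\vartheta,\vartheta_0)>J\delta_{NT}^2\ \Big|\ Y\Big)\le e^{-cJd}\qquad\text{for all }J\ge J_0 .
$$

The theorem needs no moments and no condition on $N/T$. With $\pi=1$ it places no condition on factor strength. The rate cannot be improved.

**Theorem 3.** *Let $\vartheta_0$ satisfy A–G with $r\ge1$ and $s_1=1$. Suppose that its intercepts and the row norms of $V$ stay a fixed distance inside their bounds. Let the errors be i.i.d. normal with variance one and $\tau$-th quantile zero. There is a finite set $\mathcal T$ of parameter values, satisfying A–G with common constants and the same $s_l$, such that*
$$
\inf_{\hat Q}\max_{\vartheta\in\mathcal T}P_\vartheta\big(n^{-1}\|\hat Q-Q(\vartheta)\|^2\ge c\,\delta_{NT}^2\big)\ge\tfrac12 .
$$
*The same bound holds for estimating $\vartheta$ under $\operatorname{dist}^2$.*

### 4.3 Number of factors and the scale parameter

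**Theorem 4.** *Assume the conditions of Theorem 2, with $\pi\le1-c$ and (4). There are constants $C_1,c_1>0$ for which the following limits hold in probability.*

*(i) If $\kappa+m\log m\ge C_1d$, then $\Pi(|S|=r\mid Y)\to1$.*

*(ii) Let $\sigma_q=0$, and let the errors be i.i.d. with a fixed density $g$ that is continuous at zero. Suppose that $\sigma g(0)<\tau(1-\tau)$ for all $\sigma\in\Sigma$. If $\kappa+N\log N\le c_1T$, then $\Pi(|S|=K\mid Y)\to1$.*

**Proposition 2.** *Give $\sigma$ a fixed Gamma prior and use the asymmetric Laplace likelihood. Suppose that $\sigma_q=0$, $\kappa=o(n)$ and the errors are uniformly integrable. For the unrestricted prior, suppose also that $\log N/T\to0$. Then the limits in Theorems 1 and 4 remain valid, and the posterior probability in Theorem 2 tends to zero in probability. The condition on $\Sigma$ in Theorem 4(ii) is replaced by*
$$g(0)\,Eq_\tau(\varepsilon_{it})<\tau(1-\tau). \tag{5}$$

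**Remark 3.** Gaussian errors satisfy (5) at every $\tau$. Indeed, let $Z$ be standard normal with density $\varphi$ and $\tau$-th quantile $z$. The left side of (5) equals $\varphi(z)^2=\operatorname{Cov}(Z,1\{Z\le z\})^2$, which is less than $\tau(1-\tau)$ by the Cauchy–Schwarz inequality.

Thus, for fixed $\pi<1$, $K>r$ and $T\ge N$, selection succeeds when $T/(N\log N)$ is small and fails when it is large. Both cases occur within the regime $N/T\to0$. The choice $\pi=\exp(-d\log\log m)$ recovers the number of strong factors for every ratio $N/T$.

This penalty is of the type used by Bai and Ng (2002). Overfitting by misspecified posteriors is known in other models; see Grünwald and van Ommen (2017).

## 5 Conclusion

The posterior in the dynamic spatial quantile model attains the minimax rate under a compactly restricted prior, whatever the shape of the panel. The rate holds even in long panels where the posterior selects too many factors. Optimality refers to the quantile surface and to the joint parameter loss, so individual coefficients may be estimable faster. We have not determined whether the logarithm in Theorem 1(ii) is necessary for the unrestricted prior.

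## Supplementary Materials

### S.1 Preliminaries

Write $\delta=\delta_{NT}$. Besides the Hoeffding, Bernstein, Varshamov–Gilbert and Fano inequalities, we use four published results.

**(T1)** A family of $s\ge\nu$ polynomials of degree at most $D$ in $\nu$ real variables has at most $(8eDs/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995).

**(T2)** The $N\times T$ matrices of rank at most $k$ and Frobenius norm one have an $\eta$-net of size at most $(9/\eta)^{(N+T+1)k}$ (Candès and Plan, 2011, Lemma 3.1).

**(T3)** Let a process have sub-Gaussian increments, with a bounded constant, on a metric space with covering numbers $\mathcal N(\eta)$. With probability at least $1-2e^{-y^2}$, its oscillation is at most $C\{\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+y\cdot\text{diameter}\}$ (Vershynin, 2018, Theorem 8.1.6).

**(T4)** If $\psi$ has independent centred coordinates bounded by one, then
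$$P(|\psi'A\psi-E\psi'A\psi|>y)\le2\exp\{-c\min(y^2/\|A\|^2,\ y/\|A\|_2)\}$$
(Vershynin, 2018, Theorem 6.2.1).

Define
$$
\xi_{it}(u)=q_\tau(\varepsilon_{it}-u)-q_\tau(\varepsilon_{it})=\int_0^u(1\{\varepsilon_{it}\le v\}-\tau)\,dv,\qquad L(\Delta)=\sum_{i,t}\xi_{it}(\Delta_{it}).
$$
Each $\xi_{it}$ is convex and 1-Lipschitz. Since $E\xi_{it}(u)=\int_0^u(G_{it}(v)-\tau)\,dv$, for all real $u$ we have
$$
E\xi_{it}(u)\ge c\varrho(u)\ \text{ under C1},\qquad E\xi_{it}(u)\le Cu^2\ \text{ under C1 and C2}. \tag{6}
$$

Under D and F2, the operators $\mathcal L_a$ and $\mathcal L_a^{-1}$ are bounded for both $\|\cdot\|$ and $|\cdot|_{\max}$, uniformly on $\Theta$. With E, the entries of $Q(\vartheta)$ are therefore bounded on $\Theta$. Identity (2) then gives, for $\vartheta,\bar\vartheta\in\Theta$,
$$
|Q(\vartheta)-Q(\bar\vartheta)|_{\max}\le C|\vartheta-\bar\vartheta|_{\max},\qquad \|Q(\vartheta)-Q(\bar\vartheta)\|\le C\sqrt n\operatorname{dist}(\vartheta,\bar\vartheta). \tag{7}
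$$

Finally, each $\Pi_S$ has $O(d)$ free coordinates. On the part of its support where these are bounded by a constant, its density lies between $e^{-Cd}$ and $e^{Cd}$. The same is true of each independent component. For the factors, this holds for each AR coefficient and hence for the mixture.

### S.2 Proof of Theorem 1

The polynomial $\chi=\det(I-\boldsymbol\rho W)$ equals one at $\boldsymbol\rho=0$. It is therefore nonzero almost surely under the prior, and we consider only such parameter values. Let $[u]$ be obtained by clipping $u$ to $[-N,N]$ and rounding towards zero to a multiple of $1/N$. We apply this map entrywise.

**Lemma 1.** *As $\vartheta$ ranges over the unrestricted parameter space, $[\Delta(\vartheta)]$ takes at most $\exp(Cd\log N)$ values.*

*Proof.* Split time into $\lceil T/N\rceil$ blocks of length at most $N$. Within a block, $Q$ is determined by $\phi$, $\Lambda$, the factors in that block, and the quantile vector just before it. Treat all of these as free variables. There are at most $CN$ of them.

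Since $(I-\boldsymbol\rho W)^{-1}=\operatorname{adj}(I-\boldsymbol\rho W)/\chi$, induction in (1) shows that $\chi^{2N}Q_{it}$ is a polynomial of degree at most $CN^2$ in these variables. The block of $[\Delta]$ is determined by the signs of $\chi^{2N}(Q_{it}-Q^0_{it}-v)$, where $v$ runs over the $2N^2+1$ grid points. There are at most $3N^4$ such polynomials.

By (T1), adding redundant polynomials if necessary, the block takes at most $\exp(CN\log N)$ values. Multiplying over blocks proves the claim. ∎

**Lemma 2.** *Assume C1, $E|\varepsilon_{it}|\le M$ and a uniform exponential moment bound. There are $c_*,\omega>0$ such that*
$$Ee^{-\omega\xi_{it}(u)}\le e^{-c_*\omega\varrho(u)}\qquad\text{for all }u.$$
*The constant $c_*$ depends only on $\tau$, $M$ and the constants in C1. For $u$ in a fixed bounded interval, C1 alone suffices.*

*Proof.* Put $\tau_*=\min(\tau,1-\tau)$. Then $\xi_{it}(u)\ge\tau_*|u|-2|\varepsilon_{it}|$. For small $\omega$,
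$$Ee^{2\omega|\varepsilon_{it}|}\le1+2\omega M+C\omega^2\le e^{3\omega M}.$$
For $|u|\ge6M/\tau_*$, the expectation in the lemma is thus at most $e^{-\omega\tau_*|u|/2}$.

On a bounded interval, (6) gives $E\xi_{it}(u)\ge c'u^2$. Hoeffding's lemma bounds the expectation by $\exp(-\omega c'u^2+\omega^2u^2/2)$. It remains to take $\omega\le c'$. ∎

*Proof of (ii).* We may take $c_*\le\tau_*$. Lemmas 1 and 2, Markov's inequality and a union bound give, with probability tending to one,
$$L([\Delta])\ge c_*\sum_{i,t}\varrho([\Delta_{it}])-Cd\log N\qquad\text{for all }\vartheta.$$

To pass from $[\Delta]$ to $\Delta$, we use
$$
\xi_{it}(u)\ge\xi_{it}([u])-\tfrac1N+\tau_*(|u|-N)_+-2(|\varepsilon_{it}|-N)_+,\qquad
\varrho(u)\le\varrho([u])+(|u|-N)_++\tfrac2N .
$$
When $|\varepsilon_{it}|\le N$, the first inequality holds because $\xi_{it}$ grows linearly outside $[-N,N]$. The general case follows by clipping $\varepsilon_{it}$ at $\pm N$.

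Also, $E\sum_{i,t}(|\varepsilon_{it}|-N)_+\le Cn/N=CT$, so this sum is at most $d\log N$ with probability tending to one. On the resulting event,
$$
L(\Delta)\ge c_*n\mathsf H^2(\vartheta)-Cd\log N\qquad\text{for all }\vartheta. \tag{8}
$$

For the denominator, pad $\Lambda_0=U\operatorname{diag}(s)$ and $F_0=V$ with zeros to $K$ columns. Rotate both so that the top $K\times K$ block of $\Lambda_0$ is lower triangular with a nonnegative diagonal. Consider the event that all columns are active and every free coordinate is within $1/N$ of this representation of $\vartheta_0$. Its prior mass is at least $\exp(-Cd\log N)$.

On this event, $\mathcal L_a-\mathcal L_{a_0}$ has operator norm $O(1/N)$ for $|\cdot|_{\max}$. By F1 and a Neumann series, $\mathcal L_a^{-1}$ is bounded for that norm. Identity (2) then gives $|\Delta|_{\max}\le C/N$, so $L(\Delta)\le CT$. Hence
$$
\int e^{-L(\Delta)/\sigma}\,d\Pi\ge\exp(-Cd\log N-CT/\sigma)\qquad\text{for all }\sigma>0. \tag{9}
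$$
Inequalities (8) and (9) prove (ii).

*Proof of (i).* Clip the errors at a fixed level $A>u_0$. The clipped errors satisfy Lemma 2 with $c_*$ independent of $A$. Clipping changes $L$ by at most $2\sum_{i,t}(|\varepsilon_{it}|-A)_+$. Applying (8) to the clipped errors gives, with probability tending to one,
$$
\sup_\vartheta\{c_*n\mathsf H^2-L(\Delta)\}\le C_Ad\log N+2\sum_{i,t}(|\varepsilon_{it}|-A)_+ .
$$
Here $d\log N/n=\log N/m\to0$. Letting $A\to\infty$ afterwards and using uniform integrability shows that the supremum is $o_p(n)$. Together with (9), this proves (i).

*Proof of (iii).* Take a $1/m$-net of $\Theta$ for $|\cdot|_{\max}$ with at most $\exp(Cd\log m)$ points. By (7), moving to a net point changes $L$ and $n\mathsf H^2$ by at most $Cn/m=Cd$. The last statement of Lemma 2 now gives (8) with $\log m$ in place of $\log N$.

The rotated true value lies in $\Theta$ by A1 and B. Its $1/m$-neighbourhood has prior mass at least $\exp(-Cd\log m)$, and $L\le Cd$ there. This proves (iii). ∎

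### S.3 The local prior mass

Define
$$
\varpi_k=\delta^{(p+4)N+km}\prod_{l=1}^r\min(1,\delta/s_l)^d .
$$

**Lemma 3.** *Assume A–G, use the restricted prior, and let $|S|=k$.*

*(a) For every $j\ge1$, $\Pi_S(\|\Delta\|\le j\sqrt d)\le(2j)^{Cd}\varpi_k$.*

*(b) If $k\ge r$, then $\Pi_S(\|\Delta\|\le C\sqrt d)\ge e^{-Cd}\varpi_k$.*

A redundant factor thus costs $\delta^m$, whereas counting parameters would suggest $\delta^{N+T}$. Aoyagi and Watanabe (2005) found the corresponding effect in reduced-rank regression of fixed dimension.

*Proof of (a).* **Step 1: reduction to Gaussian matrices.** By G, the event implies $\operatorname{dist}(\vartheta,\vartheta_0)\le u$, where $u=Cj\delta\ge\delta$. Given $(\Lambda,F)$, this confines $\phi$ to a Euclidean ball of radius $u\sqrt N$ in dimension $(p+4)N$. That ball has prior mass at most $e^{Cd}u^{(p+4)N}$.

Delete the first $K$ rows of the loadings, and write $M_c=OO'$ with $O'O=I_{T-p_c}$. Keeping only active columns, let $\tilde\Lambda$ be the remaining loadings and let $\tilde F=O'F$. Let $\tilde C$ be $\Lambda_0F_0'O$ with the same rows deleted. It remains to bound the probability that
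$$
\|\tilde\Lambda\tilde F'-\tilde C\|\le u\sqrt n. \tag{10}
$$
The density of $(\tilde\Lambda,F)$ is at most $e^{Cd}$ times the standard normal density. At this cost, we may take $\tilde\Lambda$ and $\tilde F$ to be independent standard normal matrices.

Let $\tilde s_l$ be the singular values of $\tilde C/\sqrt n$. Assumption A gives $cs_l\le\tilde s_l\le Cs_l$ for $l\le r$, and $\tilde s_l=0$ for $l>r$. Put $\eta_l=\min(1,u/\tilde s_l)$, which is nondecreasing in $l$ and equals one for $l>r$. Then (10) implies three events:

- $E_1$: the product of the $k$ leading singular values of $\tilde\Lambda\tilde F'/\sqrt n$ is at most $\prod_{l\le k}(\tilde s_l+u)$.
- $E_2$: for each $l\le r$, the $l$-th left singular vector of $\tilde C$ is within $\eta_l$ of the column space of $\tilde\Lambda$.
- $E_3$: the same holds for the right singular vectors and $\tilde F$.

The first follows from Weyl's inequality. The other two follow by projecting (10) off the respective column spaces.

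The product in $E_1$ equals $\{\det(\tilde\Lambda'\tilde\Lambda/N)\det(\tilde F'\tilde F/T)\}^{1/2}$. The column space of a standard normal matrix is uniformly distributed and independent of its Gram matrix. The three events are therefore independent.

**Step 2: the event $E_1$.** Put $\nu_0=m-2K-p_c$. By Bartlett's decomposition, $\det(\tilde\Lambda'\tilde\Lambda)$ and $\det(\tilde F'\tilde F)$ are products of $k$ independent $\chi^2_\nu$ variables. The degrees of freedom are $N-O(1)$ and $T-O(1)$ respectively, and all are at least $\nu_0+1$.

A volume bound gives $P(\chi_\nu\le y\sqrt\nu)\le(Cy)^\nu$. Hence
$$E(\chi_\nu/\sqrt\nu)^{-\nu_0}\le1+\nu_0C^\nu\int_0^1y^{\nu-\nu_0-1}dy\le e^{Cd}.$$
Markov's inequality yields
$$P(E_1)\le e^{Cd}\prod_{l\le k}(\tilde s_l+u)^{\nu_0}.$$

**Step 3: the events $E_2$ and $E_3$.** A uniform unit vector in $\mathbb R^\nu$ is within $y$ of a fixed $k$-dimensional subspace with probability at most $2^{\nu/2}y^{\nu-k}$. To see this, let $B_j$ be the unit ball of $\mathbb R^j$. The cone in $B_\nu$ over these directions lies in $B_k\times yB_{\nu-k}$, and $B_k\times B_{\nu-k}\subset\sqrt2B_\nu$.

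By rotational invariance, we may fix the column space and generate the singular vectors by Gram–Schmidt from independent uniform unit vectors $o_1,\dots,o_r$. Each $o_l$ is in the span of the first $l$ singular vectors. On $E_2$, it is therefore within $\sqrt K\eta_l$ of the column space. The same argument applies to $E_3$, so
$$P(E_2)P(E_3)\le e^{Cd}\prod_{l\le r}\eta_l^{\,m+d-3K-p_c}.$$

**Step 4: combining the bounds.** All $\eta_l$ and $\tilde s_l+u$ are at least $c\delta$, and any fixed power of $1/\delta$ is at most $e^{Cd}$. We may therefore replace the two exponents by $m$ and $m+d$. Since $(\tilde s_l+u)\eta_l\le2u$ and $\eta_l\le1$, the probability of (10) is at most
$$e^{Cd}u^{km}\prod_{l\le r}\eta_l^d .$$
Now use $u=Cj\delta$ and $\eta_l\le Cj\min(1,\delta/s_l)$, and multiply by the bound for $\phi$.

*Proof of (b).* Label the active columns $1,\dots,k$, and pad $U$, $V$ and $s$ with zeros. Put $\eta_l=\min(1,\delta/s_l)$. Suppose first that $T\ge N$. Within the prior support, require
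$$
|\phi-\phi_0|_{\max}\le\delta,\qquad |\lambda_{il}-s_lU_{il}|\le\delta\ \ (i>K),\qquad |f_{tl}-V_{tl}|\le\eta_l .
$$
This box has mass at least $e^{-Cd}\varpi_k$. For $i>K$,
$$|\lambda_{il}f_{tl}-s_lU_{il}V_{tl}|\le R\delta+Rs_l\eta_l\le2R\delta.$$
The first $K$ rows contribute at most $CT$ to $\|\Lambda F'-\Lambda_0F_0'\|^2$. By (2), $\|\Delta\|^2\le C(n\delta^2+T)\le Cd$.

If $N>T$, require $|\lambda_{il}-U_{il}|\le\eta_l$ for $i>K$ and $|f_{tl}-s_lV_{tl}|\le\delta$ instead. The same bounds follow. ∎

### S.4 Proofs of Theorems 2 and 4(i)

The next lemma is a chaining argument of the kind used by Chen, Dolado and Gonzalo (2021).

**Lemma 4.** *Under A–G, with probability at least $1-Ce^{-d}$, we have $L(\Delta)\ge c\|\Delta\|^2-Cd$ for all $\vartheta\in\Theta$.*

*Proof.* For $j\ge1$, let $\mathcal D_j=\{\Delta(\vartheta):\vartheta\in\Theta,\ \|\Delta\|\le j\sqrt d\}$, which contains zero. By G, the corresponding pairs
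$$\big(\sqrt T(\phi^\circ-\phi_0^\circ),\ (\Lambda F'-\Lambda_0F_0')M_c\big)$$
lie in a ball of radius $Cj\sqrt d$. The first component has dimension $O(N)$, and the second has rank at most $2K$.

Combine (T2) with a grid for the norm, and apply (7). For $0<\eta\le1$, this covers $\mathcal D_j$ by $(C/\eta)^{Cd}$ balls of radius $\eta j\sqrt d$.

By Hoeffding's inequality, $L-EL$ has sub-Gaussian increments for $\|\cdot\|$. Applying (T3) with $y^2=jd$ gives $\sup_{\mathcal D_j}|L-EL|\le Cj^{3/2}d$, except with probability $2e^{-jd}$. A union bound over $j=1,2,\dots$ yields
$$|L(\Delta)-EL(\Delta)|\le Cd+Cd^{1/4}\|\Delta\|^{3/2}\qquad\text{on }\Theta.$$
Since $|\Delta|_{\max}\le C$, (6) gives $EL(\Delta)\ge c\|\Delta\|^2$. Young's inequality completes the proof. ∎

For $x\ge0$, define
$$
Z_S(x)=\int_{\|\Delta\|^2\ge x}E_{\mathsf e}\exp\{-L(\Delta+\sigma_q\mathcal L_a^{-1}\mathsf e)/\sigma\}\,d\Pi_S .
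$$

**Lemma 5.** *Assume A–G, use the restricted prior, and let $\sigma_q\le\delta$. With probability at least $1-Ce^{-d}$, the following hold for all $S$, $\sigma\in\Sigma$ and $x\ge0$, where $k=|S|$:*
$$
Z_S(x)\le\varpi_ke^{Cd-cx},\qquad\qquad Z_S(0)\ge\varpi_ke^{-Cd}\quad\text{if }k\ge r .
$$

*Proof.* By convexity, $L(\Delta+\zeta)\ge L(\Delta)+\langle\nabla,\zeta\rangle$ for a subgradient $\nabla$ with $|\nabla|_{\max}\le1$. The Gaussian moment generating function bounds the integrand by $\exp\{-L(\Delta)/\sigma+Cn\sigma_q^2\}$. By Lemma 4 and $n\sigma_q^2\le d$, this is at most $\exp(Cd-2c\|\Delta\|^2)$. Lemma 3(a) now gives
$$
Z_S(x)\le e^{Cd-cx}\,\varpi_k\sum_{j\ge1}\big\{e^{-c(j-1)^2}(2j)^C\big\}^d .
$$
The sum is at most $\{\sum_je^{-c(j-1)^2}(2j)^C\}^d\le e^{C'd}$, which proves the upper bound.

For the lower bound, draw $\vartheta$ from $\Pi_S$ conditioned on the ball in Lemma 3(b), and draw $\mathsf e$ independently. Write $\bar E$ for the average over these draws. Put $\Delta^*=\Delta+\sigma_q\mathcal L_a^{-1}\mathsf e$, so that $\bar E\|\Delta^*\|^2\le Cd$.

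The variable $\bar L=\bar EL(\Delta^*)$ has mean at most $Cd$ by (6). It is a sum of independent terms bounded by $\bar E|\Delta^*_{it}|$, and the squares of these bounds sum to at most $Cd$. Hoeffding's inequality gives $\bar L\le Cd$, except with probability $e^{-d}$. By Jensen's inequality,
$$
Z_S(0)\ge\varpi_k\exp(-Cd-Cd/\sigma)\qquad\text{for all }\sigma>0. \tag{11}
$$
A union bound over the at most $2^K$ sets $S$ finishes the proof. ∎

*Proof of Theorem 2.* Work on the event of Lemma 5. For $|S|\ge r$,
$$
\Pi(\|\Delta\|^2\ge x\mid Y,S)=Z_S(x)/Z_S(0)\le e^{Cd-cx}. \tag{12}
$$
Together with G, this settles the case $\pi=1$.

Now let $\pi\le1-c$. The prior probability of $S$ is then within constant factors of $e^{-\kappa|S|}$. If $k=|S|<r$, the Eckart–Young theorem and A2 give $\operatorname{dist}^2(\vartheta,\vartheta_0)\ge cs_r^2$. By G, $\|\Delta\|^2\ge cns_r^2-d$ on the support of $\Pi_S$. Applying Lemma 5 at the larger of this number and $x$ gives
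$$Z_S(x)\le\varpi_k\exp(Cd-cx-cns_r^2).$$

Compare $S$ with any active set of size $r$, using $\varpi_k/\varpi_r=m^{(r-k)m/2}$. For $C_0$ large in (4),
$$
\Pi(\|\Delta\|^2\ge x,\ |S|<r\mid Y)\le\exp\{Cd-cx-cns_r^2+K(\kappa+m\log m)\}\le e^{-d-cx}. \tag{13}
$$
Inequalities (12) and (13), with Assumption G, prove the theorem. ∎

*Proof of Theorem 4(i).* Inequality (13) with $x=0$ excludes $|S|<r$. The same comparison gives
$$\Pi(|S|>r\mid Y)\le\exp(Cd-\kappa-\tfrac12m\log m),$$
which tends to zero when $C_1$ is large. ∎

### S.5 Proof of Theorem 3

By the Varshamov–Gilbert bound, there is a set $\Omega\subset\{0,1\}^d$ with $|\Omega|\ge2^{d/8}$ and pairwise Hamming distances at least $d/8$. Fix a small $\eta>0$. If $N\ge T$, define $\vartheta^\omega$ by adding $\eta\delta\omega_i$ to the $i$-th intercept. Otherwise, add $\eta\delta\omega_t$ to $V_{t1}$. Let $\mathcal T=\{\vartheta^\omega:\omega\in\Omega\}$.

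The matrix $\mathcal L_{a_0}\{Q(\vartheta^\omega)-Q(\vartheta^{\bar\omega})\}$ equals $\eta\delta(\omega-\bar\omega)1_T'$ in the first case and $\eta\delta U_{\cdot1}(\omega-\bar\omega)'$ in the second. For distinct $\omega,\bar\omega\in\Omega$, it follows that
$$c\eta^2d\le\|Q(\vartheta^\omega)-Q(\vartheta^{\bar\omega})\|^2\le C\eta^2d .$$
The Kullback–Leibler divergence is half the middle term. For small $\eta$, Fano's inequality proves the bound for $Q$. By (7), the same points are $c\eta\delta$-separated in $\operatorname{dist}$, which proves the second bound.

It remains to check the assumptions at $\vartheta^\omega$. The perturbations are entrywise $O(\delta)$, so A–F hold with common constants. Also $\|Q(\vartheta^\omega)-Q^0\|^2\le Cd$, so G at $\vartheta_0$ gives $\operatorname{dist}(\vartheta^\omega,\vartheta_0)\le C\delta$. The triangle inequality transfers G to $\vartheta^\omega$. ∎

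### S.6 Proof of Theorem 4(ii)

Here $d=T$ and $m=N$. Fix $S$ with $r\le|S|<K$, and fix $l\notin S$. We show that, with probability tending to one,
$$
Z_{S\cup\{l\}}(0)/Z_S(0)\ge\exp(cT-CN\log N). \tag{14}
$$
The prior odds of these two sets are at least $e^{-\kappa}$. For small $c_1$, (14) therefore makes the posterior probability of $S$ vanish. Together with (13), this proves the claim.

The prior is independent across columns. The ratio in (14) is thus the expectation of
$$
\exp\big[-\{L(\Delta+\zeta)-L(\Delta)\}/\sigma\big],\qquad \zeta=\mathcal L_a^{-1}(\lambda f'), \tag{15}
$$
where $\vartheta\sim\Pi(\cdot\mid Y,S)$ and $(\lambda,f)$ follows the prior of column $l$. By (12), the set $\Theta_1=\{\vartheta\in\Theta:\|\Delta\|^2\le CT\}$ has conditional posterior probability at least $1/2$.

Fix $\alpha\in(0,1]$, to be chosen below. Let $\mathcal X$ consist of the vectors $\lambda$ with $\lambda_i=0$ for $i\le K$ and $\lambda_i=\pm\alpha/\sqrt N$ otherwise. For $\lambda\in\mathcal X$ and $f\in[-R,R]^T$, we have $|\zeta|_{\max}\le C/\sqrt N$.

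**Step 1: a uniform expansion.** Put $\psi_{it}=\tau-1\{\varepsilon_{it}\le0\}$. As in Knight (1998),
$$
L(\Delta+\zeta)-L(\Delta)+\langle\psi,\zeta\rangle=\sum_{i,t}\Upsilon_{it},\qquad
\Upsilon_{it}=\int_0^{\zeta_{it}}\big(1\{\varepsilon_{it}\le\Delta_{it}+v\}-1\{\varepsilon_{it}\le0\}\big)\,dv .
$$
We have $|\Upsilon_{it}|\le|\zeta_{it}|\,1\{|\varepsilon_{it}|\le|\Delta_{it}|+|\zeta_{it}|\}$. On $\Theta_1$, C2 therefore gives
$$\sum_{i,t}\operatorname{Var}\Upsilon_{it}\le CN^{-1}(|\Delta|_1+|\zeta|_1)\le CT/\sqrt N .$$
By Bernstein's inequality, the sum differs from its mean by more than $TN^{-1/8}$ with probability at most $2\exp(-cTN^{1/4})$.

The set $\Theta_1\times\mathcal X\times[-R,R]^T$ contains an $N^{-2}$-net for $|\cdot|_{\max}$ with at most $\exp(CT\log N)$ points. Moving to a net point changes the left side of the identity above, and its mean, by at most $Cn/N^2=o(T)$. Hence $\sum_{i,t}(\Upsilon_{it}-E\Upsilon_{it})=o(T)$ uniformly, with probability tending to one.

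Let $G$ be the error distribution function. Then
$$E\Upsilon_{it}=(G(\Delta_{it})-\tau)\zeta_{it}+\int_0^{\zeta_{it}}\{G(\Delta_{it}+v)-G(\Delta_{it})\}\,dv .$$
If $|\Delta_{it}|\le N^{-1/8}$, the integral is $(g(0)+o(1))\zeta_{it}^2/2$. There are at most $CTN^{1/4}$ other cells, and each contributes at most $C/\sqrt N$. Put $\tilde\psi_{it}=\psi_{it}-(G(\Delta_{it})-\tau)$. Since $\|\zeta\|^2\le CT$, we obtain, uniformly,
$$
L(\Delta+\zeta)-L(\Delta)\le-\langle\tilde\psi,\zeta\rangle+\tfrac12g(0)\|\zeta\|^2+o(T). \tag{16}
$$

**Step 2: the size of the score.** Let $\mathcal M$ set the first $K$ rows of a matrix to zero and then apply $\mathcal L_a^{-1}$. Regarded as an $n\times n$ matrix, it satisfies $\|\mathcal M\|_2\le C$ and $cn\le\|\mathcal M\|^2\le Cn$.

Put $\Psi=\mathcal M'\tilde\psi$. Its $t$-th column $\Psi_t$ is $\sum_hP_h(a)'\tilde\psi_{t+h}$ with the first $K$ entries set to zero. By F2, $\|\Psi_t\|\le C\sqrt N$.

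For fixed $a$, (T4) shows that $\|\mathcal M'\psi\|^2$ is within $nN^{-1/4}$ of $\tau(1-\tau)\|\mathcal M\|^2$, except with probability $2\exp(-cN^{3/2})$. A $1/N$-net for $a$ has at most $\exp(CN\log N)$ points, and moving to a net point changes $\mathcal M$ by $O(1/N)$ in spectral norm. Moreover, $\|\tilde\psi-\psi\|\le C\sqrt T$. With probability tending to one, uniformly on $\Theta_1$,
$$
\|\Psi\|^2=\tau(1-\tau)\|\mathcal M\|^2+o(n). \tag{17}
$$

**Step 3: integrating over the factor.** Let $\mu_R$ be the standard normal law conditioned on $[-R,R]$, with variance $v_R$. For $\lambda\in\mathcal X$, write $\zeta=\mathcal J_\lambda f$, so that $\|\mathcal J_\lambda\|_2\le C\alpha$. Put $\beta_t=\lambda'\Psi_t/\sigma$. Then $\langle\tilde\psi,\zeta\rangle/\sigma=\beta'f$. Define
$$
I(\lambda)=\log\int\exp\Big\{\beta'f-\frac{g(0)}{2\sigma}\|\mathcal J_\lambda f\|^2\Big\}\,d\mu_R^{\otimes T}(f).
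$$

Give the $f_t$ independent densities $1+\theta_tf_t$ with respect to $\mu_R$, where $\theta_t=\beta_t1\{|\beta_t|\le1/(2R)\}$. By symmetry of $\mu_R$, the new law of $f_t$ has mean $v_R\theta_t$ and second moment $v_R$. Its Kullback–Leibler divergence from $\mu_R$ is at most $v_R\theta_t^2/2+C\theta_t^4$.

Jensen's inequality under this change of measure, together with $\theta_t^2\ge\beta_t^2-4R^2\beta_t^4$, gives
$$
I(\lambda)\ge\frac{v_R}2\|\beta\|^2-\frac{v_Rg(0)}{2\sigma}\|\mathcal J_\lambda\|^2-C\sum_t\beta_t^4-C\alpha^2\|\beta\|^2 .
$$

Now average over the independent signs in $\lambda$. The averages of $\|\beta\|^2$ and $\|\mathcal J_\lambda\|^2$ are $\alpha^2\|\Psi\|^2/(N\sigma^2)$ and $\alpha^2\|\mathcal M\|^2/N$. The average of $\beta_t^4$ is at most $3\alpha^4\|\Psi_t\|^4/(N\sigma^2)^2\le C\alpha^4$. By (17),
$$
\max_{\lambda\in\mathcal X}I(\lambda)\ge\frac{v_R\alpha^2\|\mathcal M\|^2}{2\sigma^2N}\{\tau(1-\tau)-\sigma g(0)\}-C\alpha^4T-o(T).
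$$
For a sufficiently small fixed $\alpha$, this is at least $cT$, uniformly over $\vartheta\in\Theta_1$ and $\sigma\in\Sigma$.

**Step 4: the prior cost.** For each $\vartheta\in\Theta_1$, take a maximising $\lambda$. The loading vectors within $N^{-2}$ of it in every coordinate have prior mass at least $\exp(-CN\log N)$. Replacing $\lambda$ by any of them changes the exponent in (15) by $O(T/N)$.

The restricted prior of $f$ dominates $(c/T)\mu_R^{\otimes T}$. Indeed, the AR coefficient lies in $[-1/T,1/T]$ with probability $1/T$, and the AR density on the cube is then at least $c\prod_t\varphi(f_t)$. The normalising probability of the cube is at most $P(|Z|\le R)^{T-1}$, because shifting a centred normal variable lowers its probability of lying in $[-R,R]$.

Combining these bounds with (16) and Step 3 proves (14). ∎

### S.7 Proofs of the propositions

*Proof of Proposition 1.* Let $\tilde v_i$ be the part of $\phi_i-\phi_{i,0}$ that excludes the coefficients of $X_c$, and put $y^2=T\sum_i\|\tilde v_i\|^2$. Collect the coefficients of $X_c$ in $B_c$. By (2),
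$$
\mathcal L_a\Delta=H_0+H_1+H_2,\qquad H_0=[\tilde z_{it}'\tilde v_i]_{it},\qquad H_2=(B_c-B_{c,0})X_c'+\Lambda F'-\Lambda_0F_0'.
$$
Here $H_1$ contains the spatial and lagged terms in $Q^0-\tilde Q$, multiplied row by row by the coordinates of $a_i-a_{i,0}$.

The hypotheses give $cy\le\|H_0\|\le Cy$. By F2, $\|\tilde Q\|_2\le C\sqrt d$. Since the $\tilde v_i$ are bounded, $\|H_0\|_2\le C\sqrt d$ as well.

Next, $Q^0-\tilde Q$ is the sum over $h$ of the matrices $P_h(a_0)(B_{c,0}X_c'+\Lambda_0F_0')$, shifted by $h$ periods. Each has rank at most $p_c+r$ and entries bounded by $C\|P_h(a_0)\|_\infty$. Summing nuclear norms gives $\|H_1\|_*\le Cy$. As $H_2$ has bounded rank,
$$\|H_2\|_*\le C\|H_2\|\le C(\|\Delta\|+y).$$
Therefore
$$
cy^2\le\langle H_0,\ \mathcal L_a\Delta-H_1-H_2\rangle\le Cy\|\Delta\|+C\sqrt d\,(y+\|\Delta\|).
$$
It follows that $y^2+\|H_2\|^2\le C(\|\Delta\|^2+d)$.

Finally, $H_2$ is the orthogonal sum of $(B_c^\circ-B^\circ_{c,0})X_c'$ and $(\Lambda F'-\Lambda_0F_0')M_c$. The eigenvalue bound for $X_c'X_c/T$ now gives G. ∎

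*An example.* Let $X_c$ be the constant, and let the scalar $\tilde x_{it}$ be i.i.d., bounded, centred and nondegenerate. Suppose that $|\tilde b_{i,0}|\ge c$, $\sum_jw_{ij}^2\ge c$ and $\log N/T\to0$. The spectral norm condition holds with probability tending to one (Vershynin, 2018, Theorem 4.4.5).

At $a_0=0$, the four coordinates of $\tilde z_{it}$ are uncorrelated, and their variances are bounded below for $t\ge2$. The vectors are 1-dependent over $t$, so Hoeffding's inequality and a union bound give the eigenvalue condition. This condition persists when $|a_0|_{\max}$ is below a small constant, since $\tilde z_{it}$ then changes by $O(|a_0|_{\max})$.

*Proof of Proposition 2.* Put $\hat\sigma=n^{-1}\sum_{i,t}q_\tau(\varepsilon_{it})$. By independence and uniform integrability, $\hat\sigma-E\hat\sigma\to0$ in probability. The mean $E\hat\sigma$ is bounded, and C1 bounds it away from zero.

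Let $p_\Gamma$ be the Gamma density, $x=\hat\sigma/\sigma$ and $Z(\sigma)=\int e^{-L(\Delta)/\sigma}d\Pi$. The posterior density of $\sigma$ is proportional to
$$p_\Gamma(\sigma)\exp\{-n(x-1-\log x)\}\,Z(\sigma).$$
The bounds in Section S.2, or Lemma 4 and (11), provide a sequence $b_n=o(n)$ such that, with probability tending to one,
$$|\log Z(\sigma)|\le b_n(1+1/\sigma)\qquad\text{for all }\sigma>0.$$

For $|x-1|>\eta$, we have $x-1-\log x\ge c_\eta(1+x)$. The integral over this region is therefore at most $e^{-c_\eta n/2}$. The integral over $|x-1|\le n^{-1/2}$ is at least $e^{-o(n)}$. Thus the posterior of $\sigma$ concentrates at $\hat\sigma$.

The theorems hold uniformly over $\sigma\in\Sigma$, on events that do not depend on $\sigma$. Choose $\Sigma$ to contain a fixed neighbourhood of all values of $E\hat\sigma$, and integrate over $\sigma$. For Theorem 4(ii), condition (5) allows a small interval around $Eq_\tau(\varepsilon_{it})$. ∎
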